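# Stability of Coded Max-Weight up to Shannon Capacity in Adversarial Wireless Networks with Observed Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Jung and Andrews showed that Max-Weight is stable in an adversarial wireless network whenever some routing and scheduling algorithm can carry the traffic with a little slack. Routing, however, can be far from the best use of a network. In this paper we compete with arbitrary codes.

Our network has finitely many noisy memoryless multi-terminal channels. In each slot an adversary decides which channels can be used together and how much traffic arrives. The protocol sees the current choice, and control information is free. We give an online protocol of Max-Weight type with bounded backlog and any prescribed positive bit error probability. It works whenever, for some schedule, the traffic of every time interval lies in the Shannon capacity region of that interval's channel uses, up to a bounded burst and an arbitrarily small slack.

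Up to slack, this condition is necessary even for schemes that know the adversary's entire future. If such a scheme has bounded backlog and bit error $\delta_0<1/2$, our protocol carries any fraction below $1-H(\delta_0)$ of its traffic, where $H$ is the binary entropy. If the scheme has bounded delay, this extends to totally bounded families of channel laws. The protocol is not efficient, and the backlog bound is not explicit.

## I. Introduction

We study how much traffic an online protocol can carry through a wireless network whose channels and arrivals are chosen by an adversary. For routing, the answer is given by the Max-Weight protocol of Tassiulas and Ephremides [2] and Awerbuch and Leighton [3]. Its adversarial stability was proved for static networks in [4], for dynamic networks in [5], [6], and under arbitrary interference constraints by Lim, Jung and Andrews [1]. Neely [7] obtained related guarantees against policies with finite lookahead.

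These results compare the protocol with other ways of forwarding packets. Max-Weight has also been combined with coding in stochastic models. Examples are intra-session coding [8], restricted inter-session coding [9], a two-flow downlink [10], index coding with a given finite set of actions [11], and cooperative relaying [12]. Each of these fixes a class of codes or a special network.

Information theory allows all codes, but usually assumes fixed rates and a random channel state. Multiplexing by state goes back to Goldsmith and Varaiya [13]. Lapidoth, Ni and Wang [14] recently showed that causal and noncausal state information give the same capacity region in bipartite networks whose receivers know the random state. Lomnitz and Feder [15] compete with all finite block codes on an individual noise sequence, for a single link with feedback.

In this paper we show that one online protocol competes with all codes, in multi-hop, multi-session networks with adversarial channels and adversarial traffic. With finitely many channel laws, the competitor may know the future and use unbounded memory and unbounded delay, provided that its backlog is bounded. We also characterize, up to slack, the traffic that can be carried. To our knowledge, neither result was known even for networks of noiseless links.

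### A. Discussion

We view a block code as a circuit whose gates are channel uses. Many runs of many codes are in progress at once. Each wire has a counter, and the weight of a gate is the sum of its incoming counters minus the sum of its outgoing counters. The protocol schedules channels of maximum total weight, as ordinary Max-Weight does.

Weights of this kind come from processing networks [16]; see [18] for recent work on graphs of tasks. As in Deficit Max-Weight [17], which was applied to coding in [10], our counters may become negative. We bound them with a form of the perceptron cycling theorem [19], [20].

Two further steps are needed. We show that traffic satisfying the capacity condition can be carried by copies of *finitely many* block codes. This step uses a gap between rare and frequent sessions, in the spirit of the gap between tall and small queues in [1]. We also show that the protocol can search an infinite library while opening only finitely many of its codes.

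### B. Why compare with arbitrary codes

A standard example [22] shows how much routing can lose. There are $K$ source–sink pairs. Every source has a link to a node $u$, there is one link from $u$ to $v$, and $v$ has a link to every sink. Each source also has a link to every sink other than its own. All links have rate one.

Routing delivers one bit per slot in total. Sending the XOR of the source bits over $(u,v)$ delivers $K$. Wireless channels add broadcast, superposition and noise, none of which is described by a vector of edge rates.

### C. The Model

There are finitely many nodes and $K$ sessions. Session $k$ has a source $s_k$ and a nonempty set of sinks not containing $s_k$. Its payload bits are independent and uniform, and every sink wants all of them.

There is a finite set $\mathcal C$ of *channels*. A channel $c$ has a set of terminal nodes, an input and an output alphabet for each terminal, and a set $\mathcal W_c$ of *laws*. Alphabets are finite or Borel subsets of Euclidean space, and all maps are measurable. A law gives the joint distribution of the outputs given the inputs. Different uses have independent noise. Feedback, where it exists, is modeled as a channel output.

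A channel is *fixed* if it has one law. Thus a fading channel with finitely many states is several fixed channels. The distance between two laws is the supremum, over inputs, of the total variation distance between their output distributions.

In slot $t=0,1,\dots$ the adversary announces:

- a nonempty set $R(t)\subseteq\mathbb N^{\mathcal C}$, where choosing $r\in R(t)$ gives $r_c$ simultaneous uses of each channel $c$;
- a law in $\mathcal W_c$ for each $c$;
- the number $a_k(t)$ of bits injected into session $k$ at the end of the slot.

These choices do not depend on the payload or the noise. We assume $\|r\|_1\le\rho$ and $a_k(t)\le\rho$ for a known integer $\rho\ge1$.

For a sequence $f$ and a finite interval $I$ of slots, write $f(I)=\sum_{t\in I}f(t)$. Inequalities, positive parts and addition of scalars apply to vectors coordinatewise.

A *clairvoyant scheme* knows all of the adversary's choices in advance. From these it fixes a schedule $r^*(t)\in R(t)$ and a delivery slot, possibly never, for each bit. Channel inputs are arbitrary functions of a node's history and of shared randomness. In a bit's delivery slot, each of its sinks outputs an estimate. The scheme has *bit error* $\delta_0$ if every estimate is wrong with probability at most $\delta_0$.

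The *backlog* is the number of bits injected but not delivered. A scheme or protocol is *stable* if its backlog is bounded over all time.

A *code* $\sigma$ starts with $x_k(\sigma)$ uniform bits of each session $k$ at its source. It makes a fixed finite sequence of channel uses, $u_c(\sigma)$ of them on channel $c$. Each input is a function of the node's own bits and earlier outputs. At the end, each sink estimates the bits it wants. The *error* of $\sigma$ is the probability that some estimate is wrong, taking the supremum over assignments of laws to its uses.

A vector $\lambda\ge0$ is achievable for $u\in\mathbb N^{\mathcal C}$ if, for all large $N$, there are codes with $x(\sigma)\ge N\lambda$ and $u(\sigma)\le Nu$ whose error tends to zero. The *capacity region* $\Lambda(u)$ is the closure of the set of achievable vectors. It is downward closed. Concatenating codes and rescaling $N$ give

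$$\Lambda(u)+\Lambda(u')\subseteq\Lambda(u+u'),\qquad \Lambda(Mu)\subseteq M\Lambda(u)\quad(M=1,2,\dots).\tag{1}$$

The zero-error region $\Lambda^0(u)$ is defined in the same way with error exactly zero.

**Definition 1.** Let $B\in\mathbb N$ and $0<\varepsilon<1$. An adversary is an $A(B,\varepsilon)$ if there is a schedule $r^*(t)\in R(t)$ such that, for every interval $I$,

$$\frac{(a(I)-B)^+}{1-\varepsilon}\in\Lambda(r^*(I)).$$

It is a *zero-error* $A(B,\varepsilon)$ if this holds with $\Lambda^0$.

For example, let each channel carry one bit over one edge. An $(\omega,\varepsilon)$-adversary of [1], with integer rates and packet sizes and single-node destinations, is then a zero-error $A(3\omega\rho,\varepsilon/2)$. To see this, discard the packets of the first $\omega$ and last $2\omega$ slots of $I$, and scale the flows of the others by $1/(1-\varepsilon)$.

We prove the following two theorems about the protocol Coded Max-Weight$(\delta)$, which is defined below.

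**Theorem 1.** *Let $0\le\delta_0<1/2$, $0<\delta<1/2$ and $0<\varepsilon<1$. Suppose that a clairvoyant scheme serves traffic $a^*$ with bit error $\delta_0$, and that either*

*(i) all channels are fixed and the scheme is stable, or*

*(ii) all sets $\mathcal W_c$ are totally bounded and the scheme delivers every bit within $\omega$ slots.*

*Let $a$ be any traffic such that, for some $B_1\in\mathbb N$ and all intervals $I$,*

$$a(I)\le(1-\varepsilon)(1-H(\delta_0))\,a^*(I)+B_1.$$

*Then, on the same sequence of channels, Coded Max-Weight$(\delta)$ serves $a$ stably with bit error $\delta$.*

*In case (i), the protocol depends only on the network and $\delta$, and if $\delta_0=0$ we may take $\delta=0$. In case (ii), it first quantizes the laws, with a precision depending on $\omega,\varepsilon,\delta_0$ and $\rho$.*

Case (ii) includes the set of all laws on given finite alphabets. It also includes Gaussian channels with unit noise, bounded inputs and arbitrary real gains in a bounded set.

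**Theorem 2.** *For $0<\delta<1/2$, Coded Max-Weight$(\delta)$ is stable with bit error $\delta$ under every $A(B,\varepsilon)$. For $\delta=0$, the same holds under every zero-error $A(B,\varepsilon)$. The backlog bound depends only on the network (including $\rho$), $\delta$, $B$ and $\varepsilon$.*

### D. The Protocol

Fix $0\le\delta<1/2$. For every pair $(x,u)$ with $x\ne0$ that is realized by a code of error at most $\delta$, choose one such code. List these codes as $\sigma_1,\sigma_2,\dots$ and call the list the *library*. If it is empty, the adversaries of Theorem 2 inject at most $B$ bits per session and there is nothing to prove. Otherwise it is infinite, since unused channel uses can be appended to a code.

A library code $\sigma$ has one *channel gate* for each channel use. It has one *loading gate* for each session $k$ with $x_k(\sigma)>0$. The *class* of a gate is its channel or its session. The gates are joined by *wires*:

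- For each node $v$, a wire leads from each channel gate with terminal $v$ to the next such gate.
- A wire leads from the loading gate of session $k$ to the first channel gate with terminal $s_k$.

The resulting graph is acyclic, and it has the following property.

**(P)** If $x_k(\sigma)>0$ and $v$ is a sink of $k$, then $s_k$ and $v$ both have channel gates, and a directed path leads from the loading gate of $k$ to the last channel gate of $v$.

Indeed, otherwise the history of $v$ would be independent of the bits of session $k$, and the error would be at least $1/2$.

Let $q_k$ be the number of bits waiting at the source of session $k$. Each wire $e$ from $g'$ to $g$ has a counter $z_e$, equal to the number of selections of $g'$ so far minus the number of selections of $g$. Write $y=(q,z)$, so that $y(0)=0$.

Let $b_g$ be the vector with $+1$ on the wires leaving $g$ and $-1$ on the wires entering $g$. For the loading gate of session $k$ in $\sigma_i$, it also has $-x_k(\sigma_i)$ in coordinate $q_k$. The *weight* of $g$ is

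$$w_g=-\langle y,b_g\rangle-\kappa_g.\tag{2}$$

Here $\kappa_g=0$ for a channel gate, and $\kappa_g=x_k(\sigma_i)h_i$ for the loading gate of session $k$ in $\sigma_i$. Thus code $\sigma_i$ is first used only when some source queue exceeds the threshold $h_i$.

To define the thresholds, let $d_i$ be $K$ plus the number of wires in $\sigma_1,\dots,\sigma_i$. Let $\beta_i$ be the largest $\|b_g\|_1$ among their gates. Put

$$D_i=4(K+1)\rho\beta_i,\qquad h_i=i\,(4iD_i)^{d_i^2+2}.$$

At any time only finitely many gates have positive weight. The weight $w_c$ or $w_k$ of a class is the largest positive weight of its gates, or zero if there is none.

**Algorithm Coded Max-Weight$(\delta)$**

1. Choose $r(t)\in R(t)$ maximizing $\sum_c r_c(t)w_c$. In each class of positive weight, take a gate of maximum weight. *Select* it $r_c(t)$ times if the class is a channel $c$, and $\rho$ times if the class is a session.
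2. Each selection of a loading gate moves $x_k(\sigma)$ bits from the source queue into that gate's next run of $\sigma$. Any shortfall is filled with fresh random bits. Such a selection always counts as *executed*.
3. Each selection of a channel gate *executes* that gate in its next run, provided that all its predecessors executed this run in earlier slots. Otherwise the channel use is idle. The counters record the selection in either case.
4. A sink decodes a run when it has executed its last gate of that run. Finally, the injected bits join the source queues.

A bit is delivered when all its sinks have decoded it. The weight of a channel depends only on counters held by its terminals, so the only global decision is the maximization in step 1.

As in [1], control information is free. Here it consists of the counters, the execution counts, and labels identifying the bits in each run. It is determined by the adversary's choices, so it cannot carry payload.

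## II. Stochastic analysis

With stationary channel states and constant rates, there is a simple way to use an arbitrary code. One chooses a long code for the average supply of channels, and performs each of its channel uses when the right state comes up. An adversary need not have an average supply or an average demand, so no single code can be chosen in this way.

One might instead cut the clairvoyant scheme into frames of a fixed length and treat each frame as a code. This fails for slow sessions. Suppose that session 1 injects a bit in every slot and session 2 injects one at the times $2^n$. The scheme may keep each bit of session 2 in flight until the next arrives, mixing it with session 1 all the while. Its backlog is bounded, but frames of any fixed length eventually cut every bit of session 2.

Finally, there is no negative drift. As observed in [1], the channels next to a large queue may be absent for as long as the adversary likes. Even for a finite library, the usual quadratic potential then gives only an $O(\sqrt t)$ bound.

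## III. Main Results

The proof passes through an intermediate object that counts channel uses and ignores their order.

**Definition 2.** Let $0<\alpha\le1$. An *$\alpha$-plan* with constants $J,C$ consists of a schedule $r^*(t)\in R(t)$ and numbers $n_i(t)\in\mathbb N$, for $1\le i\le J$, such that for every interval $I$,

$$\sum_{i\le J}n_i(I)\,u(\sigma_i)\le r^*(I)+C,\qquad \alpha\sum_{i\le J}n_i(I)\,x(\sigma_i)\ge a(I)-C.\tag{3}$$

We say that the plan *launches* $n_i(t)$ copies of $\sigma_i$ in slot $t$. Values $\alpha<1$ are needed only in Section VI.

**Theorem 3.** *Under the hypotheses of Theorem 2, there is an $\alpha$-plan for every $\alpha\in(1-\varepsilon,1]$. Its constants depend only on the network, $\delta,B,\varepsilon$ and $\alpha$.*

**Theorem 4.** *Suppose that there is an $\alpha$-plan with $\alpha$ rational, and that step 1 always attains at least $\alpha$ times the maximum. Then the protocol is stable with bit error $\delta$. The backlog bound depends only on the network, $\delta,\alpha,J$ and $C$.*

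Taking $\alpha=1$ gives Theorem 2. The next theorem is its converse.

**Theorem 5.** *Suppose that a clairvoyant scheme with schedule $r^*$ serves $a^*$ with bit error $\delta_0<1/2$.*

*(i) If all channels are fixed and the backlog is at most $B_0$, then for every $I$,*

$$(1-H(\delta_0))\,(a^*(I)-B_0)^+\in\Lambda(r^*(I)).$$

*If $\delta_0=0$, this holds with $\Lambda^0$.*

*(ii) Suppose that the delay is at most $\omega$, and let $0<\varepsilon<1$. There is $\gamma>0$, depending only on $\omega,\varepsilon,\delta_0,\rho$, such that if every $\mathcal W_c$ has diameter at most $\gamma$, then for every $I$,*

$$(1-\varepsilon/2)(1-H(\delta_0))\,(a^*(I)-\omega\rho)^+\in\Lambda(r^*(I)).$$

**Proof of Theorem 1.** For every $B_0\ge0$, the hypothesis gives

$$(a(I)-B_0-B_1)^+\le(1-\varepsilon)(1-H(\delta_0))\,(a^*(I)-B_0)^+.$$

In case (i), Theorem 5 shows that the adversary with traffic $a$ is an $A(B_0+B_1,\varepsilon)$. It is a zero-error one if $\delta_0=0$.

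In case (ii), partition each $\mathcal W_c$ into finitely many cells of diameter at most $\gamma$, and regard each cell as a separate channel. A use of $c$ counts as a use of the cell containing the announced law. Since $(1-\varepsilon/2)^2\ge1-\varepsilon$, the adversary is an $A(\omega\rho+B_1,\varepsilon/2)$ for this network.

In both cases Theorem 2 applies. ∎

## IV. Proofs of Theorems

### A. Proof of Theorem 3

The main step is combinatorial. Let $\mathcal F\subseteq\mathbb N^K\times\mathbb N^{\mathcal C}$ be a set whose members we call *pieces*. Assume that $(x,u)\in\mathcal F$ and $x'\le x$, with $x'\in\mathbb N^K$, imply $(x',u)\in\mathcal F$. A *placement* puts finitely many pieces in each slot. We write $(\hat x(I),\hat u(I))$ for the sum of the pieces placed in $I$.

**Lemma 6.** *For every $B\in\mathbb N$ and $0<\eta<1$ there is $L=L(\mathcal F,B,\rho,\eta)$ with the following property. Suppose that the nonnegative integer sequences $a(t)\le\rho$ and $r(t)$ satisfy $((a(I)-B)^+,r(I))\in\mathcal F$ for all $I$. Then there is a placement of pieces with entries at most $L$ such that, for all $I$,*

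$$\hat u(I)\le r(I)+L,\qquad \hat x(I)\ge(1-\eta)a(I)-L.\tag{4}$$

**Proof.** Dickson's lemma [21] states that every subset of $\mathbb N^d$ has finitely many minimal elements. Apply it to $\{u:(x,u)\in\mathcal F\}$ for each $x$. We obtain a nondecreasing function $f$ such that

$$(x,u)\in\mathcal F,\ \|x\|_\infty\le T\ \Longrightarrow\ (x,u')\in\mathcal F\ \text{ for some }u'\le u\text{ with }\|u'\|_\infty\le f(T).\tag{5}$$

We prove the following statement by induction on $m$. For every $\eta$ there is $L$ such that, for every set $S$ of at most $m$ sessions and every finite or infinite interval $I_0$, some placement in $I_0$ has entries at most $L$ and satisfies (4) for all finite $I\subseteq I_0$. Here the second inequality is required only for sessions in $S$. The lemma is the case $m=K$.

For $m=0$, use the empty placement. Now let $|S|=m\ge1$, and let $L'$ be the constant for $m-1$ and $\eta/2$. Define

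$$T_0=\lceil B/\eta\rceil+1,\qquad T_1=T_0+\rho,$$

and, for $1\le j\le m$,

$$G_j=L'+L'|\mathcal C|\,(L'+f(T_j)),\qquad T_{j+1}=T_j+\lceil 2G_j/\eta\rceil.$$

Put $L''=T_{m+1}+L'+f(T_m)$.

Divide $I_0$ from the left into *epochs*. An epoch is complete at the first slot by which every session of $S$ has received at least $T_0$ bits within it. There may be one final incomplete epoch, which may be infinite. In each epoch $E$ we construct a placement such that:

(a) its entries are at most $L''$, and (4) holds with constant $L''$ on subintervals of $E$;

(b) if $E$ is complete, then $\hat u(E)\le r(E)$ and $\hat x_k(E)\ge(1-\eta)a_k(E)$ for all $k\in S$.

Any finite interval consists of complete epochs and at most two parts of epochs. So (a) and (b) finish the induction with $L=2L''$.

*An incomplete epoch.* Some session of $S$ receives fewer than $T_0$ bits in the whole epoch. Apply the induction hypothesis to the other sessions. This gives (a).

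*A complete epoch.* The last session to reach $T_0$ has $a_k(E)\le T_1$. There are only $m-1$ other sessions. Hence one of the $m$ ranges $(T_j,T_{j+1}]$, $1\le j\le m$, contains none of the counts $a_k(E)$, $k\in S$.

Fix such a $j$. Call $k\in S$ *rare* if $a_k(E)\le T_j$, and *frequent* if $a_k(E)>T_{j+1}$. At most $m-1$ sessions are frequent.

Let $x^0_k=a_k(E)-B$ for rare $k$, and let the other coordinates of $x^0$ be zero. Then $(x^0,r(E))\in\mathcal F$. By (5), there is a piece $(x^0,u^0)$ with $u^0\le r(E)$ and $\|u^0\|_\infty\le f(T_j)$. Place it in the first slot of $E$. Add the placement that the induction hypothesis gives for the frequent sessions on $E$.

The total usage now exceeds $r(E)$ by at most $L'+f(T_j)$ in each coordinate. While some channel $c$ is in excess, delete a piece of the inductive placement that uses $c$. Such a piece exists because $u^0\le r(E)$. Each deletion reduces the total excess by at least one, so there are at most $|\mathcal C|(L'+f(T_j))$ deletions. Afterwards,

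$$\hat u(E)\le r(E),\qquad \hat u(I)\le r(I)+L'+f(T_j)\quad(I\subseteq E).$$

A deleted piece has at most $L'$ bits of each session. Thus, for frequent $k$ and $I\subseteq E$,

$$\hat x_k(I)\ge(1-\eta/2)\,a_k(I)-G_j.$$

This gives (a) for these sessions. It also gives (b), because $a_k(E)>T_{j+1}\ge2G_j/\eta$.

For rare $k$, (a) holds because $a_k(I)\le T_j$. Property (b) holds because $a_k(E)\ge B/\eta$, so that $x^0_k\ge(1-\eta)a_k(E)$. ∎

**Proof of Theorem 3.** Choose $0<\eta<1$ with $\alpha(1-\eta)^2\ge1-\varepsilon$. Apply Lemma 6 to the schedule $r^*$ of Definition 1 and to

$$\mathcal F=\{(x,u):x/(1-\varepsilon)\in\Lambda(u)\}.$$

Use $\Lambda^0$ if $\delta=0$. Discard the pieces with $x=0$.

There are finitely many pieces $P=(x,u)$ with entries at most $L$ and $x\neq0$. For each of them, the definition of the capacity region gives an integer $N_P\ge1$ and a library code $\sigma_P$ with

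$$x(\sigma_P)\ge N_P\,\frac{1-\eta}{1-\varepsilon}\,x,\qquad u(\sigma_P)\le N_Pu.$$

Launch $\sigma_P$ at every $N_P$-th occurrence of $P$ in the placement. In any interval, the number of these launches differs by less than one from the number of occurrences divided by $N_P$. Therefore

$$\sum_i n_i(I)u(\sigma_i)\le\hat u(I)+O(1),\qquad \sum_i n_i(I)x(\sigma_i)\ge\frac{1-\eta}{1-\varepsilon}\,\hat x(I)-O(1).$$

The constants depend only on the finite list of codes $\sigma_P$. Together with (4) and the choice of $\eta$, this gives (3). ∎

### B. Proof of Theorem 4

We need the following form of the perceptron cycling theorem of Block and Levin [19]. Czerwiński et al. [20] give explicit bounds when the inner products are nonpositive. The Appendix proves the version stated here.

**Lemma 7.** *Let $D,\Theta\ge1$. Let $\xi_0=0$ and $\xi_{t+1}=\xi_t+\Delta_t$. Suppose that, for all $t<T$,*

$$\Delta_t\in\mathbb Z^d,\qquad\|\Delta_t\|_2\le D,\qquad\langle\xi_t,\Delta_t\rangle\le\Theta D^2.$$

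*Then $\|\xi_T\|_2\le\Theta(4D)^{d^2+2}$.*

**Step 1: a bounded comparison process.** Each launch of the plan creates one *request* for every gate of its code. In slot $t$, serve as many outstanding requests as possible, up to $r_c^*(t)$ of each channel class $c$ and up to $\rho$ of each session class. The order is arbitrary, and wires are ignored. Let $m_g^*(t)$ be the number of requests for $g$ served in slot $t$.

By (3), at most $r_c^*(I)+C$ requests of class $c$ are created in $I$. Every library code uses a channel, so at most $\rho|I|+C_1$ codes are launched in $I$, where $C_1=|\mathcal C|C$. Consider the interval since a class last had no outstanding request. It shows that each class has at most $C_1$ outstanding requests at the end of every slot.

Let $\ell_k^*(t)$ be the total number of bits specified by the loading requests of session $k$ served in slot $t$. Then

$$\alpha\ell_k^*(I)\ge a_k(I)-C-\beta_JC_1.\tag{6}$$

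Define $y^*=(q^*,z^*)$ by $y^*(0)=0$ and

$$y^*(t+1)=y^*(t)+\alpha\sum_g m_g^*(t)b_g+a(t)+p^*(t),\qquad p_k^*=(\alpha\ell_k^*-q_k^*)^+.$$

Here $a$ and $p^*$ are supported on the source coordinates.

The two gates of a wire receive the same number of requests, so $|z_e^*|\le C_1$. Also,

$$q_k^*(t+1)=(q_k^*(t)-\alpha\ell_k^*(t))^++a_k(t).$$

Unrolling this recursion and using (6), we obtain

$$\|y^*(t)\|_\infty\le C^*:=\rho+C+\beta_JC_1\quad\text{for all }t.$$

If $\mu$ is the denominator of $\alpha$, then $\mu y^*$ is integral.

**Step 2: the counters are bounded.** Let $m_g(t)$ be the number of selections of $g$ by the protocol in slot $t$. Let $\ell_k(t)$ be the number of bits it loads for session $k$, including filler. Then

$$y(t+1)=y(t)+\sum_g m_g(t)b_g+a(t)+p(t),\qquad p_k=(\ell_k-q_k)^+.$$

The difference $\xi=y-y^*$ therefore has increments

$$\Delta=\sum_g(m_g-\alpha m_g^*)\,b_g+p-p^*.$$

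Put $\Theta=h_J+1+C^*$ and $j=\lceil\max\{J,\mu,2\Theta\}\rceil$. Consider a slot in which only gates of $\sigma_1,\dots,\sigma_j$ are selected. Each process makes at most $(K+1)\rho$ selections or services, and loads at most $K\rho\beta_j$ bits. Hence $\|\Delta\|_1\le D_j$.

Class weights are nonnegative, and each is at least the weight of any gate in its class. So step 1 of the protocol gives

$$\sum_g m_gw_g=\sum_c r_cw_c+\rho\sum_k w_k\ \ge\ \alpha\Big(\sum_c r_c^*w_c+\rho\sum_k w_k\Big)\ \ge\ \alpha\sum_g m_g^*w_g.$$

By (2), it follows that

$$\Big\langle y,\sum_g(m_g-\alpha m_g^*)b_g\Big\rangle\le\sum_g m_g^*\kappa_g\le K\rho\beta_Jh_J\le D_jh_J.$$

If $p_k>0$, then both $p_k$ and $q_k$ are at most $\ell_k$. Thus $\langle y,p\rangle\le D_j^2$. Moreover, $\langle y,p^*\rangle\ge0$ and $|\langle y^*,\Delta\rangle|\le C^*D_j$. Adding these estimates gives

$$\langle\xi,\Delta\rangle\le\Theta D_j^2.\tag{7}$$

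We now show by induction on $t$ that no gate of a code with index above $j$ is ever selected. Suppose this holds before slot $t$. Until then, $\mu\xi$ moves in $\mathbb Z^{d_j}$ by steps of norm at most $\mu D_j$. Lemma 7 and (7) give

$$\|y(t)\|_\infty\le C^*+\Theta(4\mu D_j)^{d_j^2+2}\le h_j.$$

For $i>j$, all counters of $\sigma_i$ are zero. Its channel gates have weight zero, and its loading gates have weight $x_k(\sigma_i)(q_k-h_i)\le0$. None of them is selected in slot $t$.

This completes the induction. It also shows that $\|y(t)\|_\infty\le Z:=h_j$ for all $t$.

**Step 3: the backlog is bounded.** Let $\mathrm{sel}_g(t)$ and $\mathrm{ex}_g(t)$ count the selections and executions of $g$ before slot $t$. Let $\mathrm{dep}(g)$ be the length of a longest directed path ending at $g$. We claim that

$$0\le\mathrm{sel}_g(t)-\mathrm{ex}_g(t)\le\mathrm{dep}(g)\,(Z+\rho).\tag{8}$$

We use induction on the depth. A gate without predecessors is never idle. For any other gate, the difference changes only in a slot $t$ in which some selection of $g$ is idle. In that case $\mathrm{ex}_g(t+1)=\mathrm{ex}_{g'}(t)$ for some wire $e$ from $g'$ to $g$. Hence

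$$\mathrm{sel}_g(t+1)-\mathrm{ex}_g(t+1)\le\rho-z_e(t)+\mathrm{sel}_{g'}(t)-\mathrm{ex}_{g'}(t).$$

This proves (8).

Let $\Gamma$ be the largest number of gates in any of $\sigma_1,\dots,\sigma_j$. In one of these codes, let $g$ be the loading gate of session $k$, and let $g'$ be the last gate of one of its sinks. Summing the counters along the path in (P) gives $\mathrm{sel}_g-\mathrm{sel}_{g'}\le\Gamma Z$. By (8),

$$\mathrm{ex}_g-\mathrm{ex}_{g'}\le\Gamma(2Z+\rho).$$

Each gate executes runs in order. So at most $\Gamma(2Z+\rho)$ runs of this code hold undelivered bits of session $k$. The total backlog is therefore at most

$$KZ+Kj\beta_j\Gamma(2Z+\rho).\tag{9}$$

**Step 4: the error probability.** The assignment of bits and channel uses to runs does not depend on payload or noise. Each run receives independent uniform bits and its own channel uses, and executes its gates in an order consistent with the wires. Its estimates therefore have the same distribution as in the code, under some assignment of laws. Each estimate is wrong with probability at most $\delta$. ∎

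### C. Proof of Theorem 5

We first turn one window of the clairvoyant scheme into reliable codes, by a standard concatenation argument.

**Lemma 8.** *Let $x_k$ be the number of bits of session $k$ that are both injected and delivered in an interval $I$, and let $u=r^*(I)$. Suppose that every $\mathcal W_c$ has diameter at most $\gamma$, and that*

$$\delta_0+2\gamma\|u\|_1\le\delta_1<1/2.$$

*Then $(1-H(\delta_1))x\in\Lambda(u)$. If $\gamma=\delta_0=0$, then $x\in\Lambda^0(u)$.*

**Proof.** Call these bits the *positions* of the window. Let $U$ consist of all other payload bits, the shared randomness, and all channel outputs before $I$. Then $U$ is independent of the bits in the positions.

For each value of $U$, the actions of the scheme during $I$ form a code with parameters $(x,u)$. Here the uses within a slot are put in any order. With $U$ random and with the laws announced during $I$, which we call the *reference laws*, each estimate has error at most $\delta_0$.

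If $\gamma=\delta_0=0$, almost every value of $U$ gives a zero-error code. Repeating that code proves the last assertion.

For the first assertion, fix $0<\theta<1-H(\delta_1)$. Choose $\tau>0$ such that $\delta_1+3\tau<1/2$ and $\theta<1-H(\delta_1+3\tau)$. Take $N$ copies of the window with independent values of $U$. For each position, independently draw $2^{\lceil\theta N\rceil}$ independent uniform words of length $N$. The source picks a word according to its message and sends its $n$-th bit in that position of copy $n$.

First use the reference laws. Averaged over the codebooks, the transmitted bits are independent and uniform, so the copies are independent and identically distributed. With probability tending to one, the following two facts hold for every position and each of its sinks:

- The received word is within Hamming distance $(\delta_0+\tau)N$ of the transmitted word. This is the law of large numbers.
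- Every other word of that codebook is at distance more than $(\delta_1+3\tau)N$ from the received word. Such words are independent of the received word, so the failure probability is at most $2^{\lceil\theta N\rceil-(1-H(\delta_1+3\tau))N}$.

By averaging, fix the codebooks and the values of $U$ so that these facts still hold with probability tending to one. This gives a deterministic code.

Now take any assignment of laws to its uses, and put $\zeta=\gamma\|u\|_1$. Given the messages, couple each copy independently with its reference copy, one use at a time. The two differ with probability at most $\zeta$. By Chebyshev's inequality, at most $(\zeta+\tau)N$ copies differ, with probability tending to one uniformly over the assignment.

On these events, the transmitted word is within distance $(\delta_0+\zeta+2\tau)N$ of the received word. Every other word is at distance more than

$$(\delta_1-\zeta+2\tau)N\ge(\delta_0+\zeta+2\tau)N.$$

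So nearest-word decoding succeeds, and $\theta x$ is achievable. Let $\theta$ tend to $1-H(\delta_1)$. ∎

**Proof of Theorem 5.** In case (i) we have $x\ge(a^*(I)-B_0)^+$. Apply Lemma 8 with $\gamma=0$ and $\delta_1=\delta_0$.

In case (ii), choose a positive integer $M\ge4\omega/\varepsilon$. Then choose $\gamma>0$ so small that $\delta_1=\delta_0+2\gamma\rho M$ satisfies

$$\delta_1<1/2,\qquad 1-H(\delta_1)\ge(1-\varepsilon/4)(1-H(\delta_0)).$$

For each offset $o\in\{0,\dots,M-1\}$, cut $I$ before every slot congruent to $o$ modulo $M$. Let $x^{(o)}$ count the bits that are injected and delivered in the same part. Applying Lemma 8 to each part and using (1), we get

$$(1-H(\delta_1))\,x^{(o)}\in\Lambda(r^*(I)).$$

By (1) again, the average of these $M$ vectors lies in $\Lambda(r^*(I))$.

A bit injected in $I$ before its last $\omega$ slots is counted for all but at most $\omega$ offsets. Hence

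$$\frac1M\sum_o x^{(o)}\ge(1-\varepsilon/4)\,(a^*(I)-\omega\rho)^+.$$

The result follows because $(1-\varepsilon/4)^2\ge1-\varepsilon/2$. ∎

## V. Characterization of the queue sizes

The bound in Theorem 2 is uniform over adversaries with given $B$ and $\varepsilon$. It is not explicit, because it depends on the function $f$ in (5) and on the block lengths needed to approach capacity.

The protocol needs neither of these quantities. Suppose that the channels are fixed, the alphabets are finite, and the transition probabilities and $\delta$ are rational. Then the library can be generated by exhaustive search, and the protocol runs without ever computing a capacity region.

The bound becomes explicit if we compete only with a given finite list of $J$ codes of error at most $\delta$. Use that list as the library and set all thresholds to zero. For an input with a $1$-plan, Step 2 with $j=J$ gives

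$$Z=2(1+C^*)(4D_J)^{d_J^2+2}.$$

By (9), the backlog is then $O(C+1)$, with a constant depending only on the network and the list.

As in [1], stability allows a bounded number of bits to stay in the network forever. In the zero-error case an outer erasure code recovers stranded bits as more traffic arrives. This use of redundancy follows Afek et al. [24].

**Corollary 9.** *For every $B$ and $\varepsilon$ there are an online zero-error protocol and a constant $M$ with the following property. Under any zero-error $A(B,\varepsilon)$, at the end of every slot, each sink knows all the bits of its session except possibly the most recent $2M$. In particular, if the session injects a bit in every window of some fixed length, then all its bits have bounded delay.*

**Proof.** Fix a rational $\theta\in(1-\varepsilon,1)$. Encode each block of $M$ bits into $M/\theta$ bits. When $n$ payload bits have arrived, let Coded Max-Weight$(0)$ have the first $\lfloor(n-M)^+/\theta\rfloor$ coded bits. These belong to complete blocks.

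The coded traffic satisfies $a'(I)\le a(I)/\theta+1$. It is therefore a zero-error adversary whose parameters, including the new value of $\rho$, do not depend on $M$. Let $Q$ be the backlog bound from Theorem 2. Zero-error codes are correct on every payload, so it does not matter that the coded bits are dependent.

By the Gilbert–Varshamov bound, we can choose $M$, with $M/\theta$ an integer, and an outer code of distance greater than $Q$. Once $(b+1)M$ payload bits have arrived, all coded bits of block $b$ have been released. At most $Q$ of them are undelivered, so every sink recovers the block. ∎

## VI. Stability of Approximate Coded Max-Weight

The maximization in step 1 is the usual Max-Weight scheduling problem, with nonnegative weights on the channels. Any approximation algorithm for that problem can be used. Call the protocol $\hat\varepsilon$-*approximate* if step 1 always attains at least $1-\hat\varepsilon$ times the maximum. The next theorem extends the corresponding routing result of [1].

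**Theorem 10.** *If $0\le\hat\varepsilon<\varepsilon$, then Theorem 2 holds for every $\hat\varepsilon$-approximate Coded Max-Weight$(\delta)$, with a backlog bound that also depends on $\hat\varepsilon$.*

**Proof.** Choose a rational $\alpha$ with $1-\varepsilon<\alpha\le1-\hat\varepsilon$. Theorem 3 gives an $\alpha$-plan, and Theorem 4 applies. ∎

## VII. Conclusion

With finitely many channel laws, the traffic that an adversarial network can carry is described, up to slack, by its Shannon capacity regions applied to every time interval. An online protocol of Max-Weight type attains this limit, given the current channel state and free control information. Knowledge of the future therefore does not increase the throughput that can be carried stably.

The main open question is how much backlog is needed to replace that knowledge. We do not know whether a bound polynomial in the clairvoyant backlog is possible for a fixed network and fixed slack. It would also be useful to know which infinite families of laws allow case (ii) of Theorem 1 to hold without a bound on delay. The instability result of Andrews and Zhang [23] for vanishing rates suggests that some restriction is necessary.

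## Appendix: Proof of Lemma 7

As in [20], we use the subspaces spanned by possible steps. All norms here are Euclidean. Let $\mathcal V$ be the family of subspaces of $\mathbb R^d$, including $\{0\}$, that are spanned by integer vectors of norm at most $D$.

Suppose that $V\in\mathcal V$ has dimension $i$ and that $\Delta\notin V$ is an integer vector. Then

$$\operatorname{dist}(\Delta,V)\ge D^{-i}.\tag{10}$$

Indeed, a basis of $V$ chosen from its spanning vectors has Gram determinant at most $D^{2i}$. Adding $\Delta$ multiplies this determinant by $\operatorname{dist}(\Delta,V)^2$ and gives a positive integer.

Put

$$\nu_i=10\,\Theta D\,(4D^d)^i,\qquad \phi_V(\xi)=\nu_d^2-\operatorname{dist}(\xi,V)^2.$$

We show by induction on $t\le T$ that

$$\phi_V(\xi_t)\ge\nu_{\dim V}^2\quad\text{for all }V\in\mathcal V.\tag{11}$$

The case $V=\{0\}$ then gives $\|\xi_T\|\le\nu_d\le\Theta(4D)^{d^2+2}$, as required.

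At $t=0$, (11) is clear. Suppose that it holds at $\xi$ but fails at $\xi+\Delta$ for a subspace $V$ of dimension $i$. Then $\Delta\notin V$, so $i<d$. Write $\xi=\xi'+\xi''$ and $\Delta=\Delta'+\Delta''$, with the first parts in $V$ and the second parts orthogonal to $V$. Put $\phi=\phi_V(\xi)$ and $s=\langle\xi'',\Delta''\rangle$.

Since $\|\xi\|\le\nu_d$, we have $\|\xi'\|^2\le\phi$. Also $\sqrt\phi\ge10\,\Theta D$. Therefore

$$s=\langle\xi,\Delta\rangle-\langle\xi',\Delta'\rangle\le\Theta D^2+D\sqrt\phi\le2D\sqrt\phi.$$

The step decreases $\phi_V$ by

$$2s+\|\Delta''\|^2\le5D\sqrt\phi\le\phi/2.$$

Since (11) fails after the step, $\phi<2\nu_i^2$. The decrease is also positive, so $s>-D^2/2$. Hence $s^2\le4D^2\phi<8D^2\nu_i^2$.

Now let $V^+=V+\mathbb R\Delta$, which belongs to $\mathcal V$. By (10),

$$\phi_{V^+}(\xi)=\phi+\frac{s^2}{\|\Delta''\|^2}<2\nu_i^2+8D^{2i+2}\nu_i^2\le10D^{2d}\nu_i^2<\nu_{i+1}^2.$$

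This contradicts (11) at $\xi$. ∎
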